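\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\Nb}{\mathcal N}
\newcommand{\HS}{\mathrm{HS}}

\title{Data Augmentation by Composition:\\ Every Pool of Transformations Can Reach the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for partial data augmentation usually assume a supply of independent uniform group elements. In practice one has a fixed pool of transformations and composes them. If the number of distinct compositions of depth $\ell$ grows like $\gamma^\ell$, then covering a $D$-dimensional group at resolution $\varepsilon$ requires depth about $D\log_\gamma(1/\varepsilon)$ or more. We show that \emph{every} finite pool of exponential growth in a compact simple Lie group attains this bound once it is supplemented by $O(D^2)$ random elements. These elements are drawn once, serve all resolutions, and make up a vanishing fraction of each composition. With them, depth $(1+o(1))D\log_\gamma(1/\varepsilon)$ covers almost all of the group. With $s$ further random elements, the whole group is covered at $1+2^{-s}$ times this depth. No arithmetic, Diophantine or spectral gap assumption is needed. It follows that almost every set of $k$ elements has covering exponent $1+O_D(1/k)$ in the sense of Sarnak. For large $k$ this is below the exponent $2$ given by spectral arguments, and below the lower bound $4/3$ for the standard golden gates. For learning, we obtain the optimal depth for minimax-rate augmentation on the sphere, and a nearly optimal depth for exact invariance. The main tool is an elementary projection theorem for polynomials of growing degree.
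\end{abstract}

\noindent\textbf{Keywords:} data augmentation, invariance, compact Lie groups, covering exponent, golden gates

\section{Introduction}

Data augmentation exploits a known symmetry group by training on transformed copies of the data. When the group is continuous, as it is for rotations, only finitely many of its elements can be used. \citet{TWJ} showed how many are enough for projection estimators. If the feature space has dimension $r$ and its invariant part has dimension $r_{\rm inv}$, then about $r/r_{\rm inv}$ independent uniform elements recover the rate of full augmentation. A larger weighted set gives exact invariance.

Both numbers grow with the resolution of the model, and both results allow access to arbitrary group elements. Augmentation pipelines are usually built differently. They implement a fixed pool of transformations and obtain new ones by composition \citep{Cubuk,Li}. The cost of an augmented sample is then the depth of the composition.

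Counting gives a lower bound on this depth, because short compositions are too few. Matching the bound requires different compositions to fall in different places until the group is filled. This is also a basic problem in quantum computing, where the pool is a gate set. For general pools, the known upper bounds are of a larger order than the counting bound. Even the best arithmetic pools leave holes, and provably miss the bound by a constant factor. We therefore ask: \emph{can a fixed pool be made to fill the group as fast as its compositions multiply?}

We show that it can. A bounded number of random transformations, used rarely, is enough.

\subsection{Our Contributions}

Let $G$ be a compact simple Lie group of dimension $D$. Let $S\subset G$ be a finite pool with growth rate $\gamma>1$, and write $\ell_\varepsilon=D\log_\gamma(1/\varepsilon)$ for the counting bound.

\paragraph{Covering at the counting bound.}
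Theorem~\ref{thm:main} adds $O(D^2)$ uniform elements to an arbitrary pool $S$. Almost surely, compositions with $(1+o(1))\ell_\varepsilon$ factors from $S$ and $o(\ell_\varepsilon)$ added factors come within $\varepsilon$ of almost all of $G$. With $s$ more uniform elements, depth $(1+2^{-s}+o(1))\ell_\varepsilon$ reaches every point.

\paragraph{Random pools cover better than golden gates.}
Theorem~\ref{thm:generic} shows that the covering exponent of $k$ uniform elements tends to the optimal value $1$ as $k$ grows. We know of no earlier pool whose exponent was proved to be below $2$.

\paragraph{The depth of exact and of statistically optimal augmentation.}
Theorem~\ref{thm:exact} enforces exact invariance on all feature spaces of a given bandwidth, at a depth within a factor $1+2^{-s}$ of optimal. On the sphere, Theorem~\ref{thm:sphere} shows that the minimax rate is reached at depth $(1+o(1))\log_\gamma(r/r_{\rm inv})$, and not earlier.

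\begin{center}
\emph{After a bounded number of random elements is added, the growth rate of a pool\\ determines how deeply it must be composed.}
\end{center}

\section{Related Work}

\paragraph{Partial augmentation.}
We start from the framework of \citet{TWJ}, who separate statistical optimality, uniform reusability and exact invariance by the size of the augmentation set. Related work treats sparse augmentation in optimization \citep{TW} and algorithms that impose invariance directly \citep{STJJ}. We keep the estimator fixed and restrict how group elements are produced.

\paragraph{Approximation by words.}
For an arbitrary symmetric set generating a dense subgroup, the Solovay--Kitaev theorem gives $\varepsilon$-dense words of polylogarithmic length. \citet{Kuperberg} obtained length $O(\log^{1.441}(1/\varepsilon))$. Without inverses, \citet{BSZ} obtained the exponent $2.988$ in $\mathrm{SU}(2)$. A spectral gap gives length $O(\log(1/\varepsilon))$, with a constant depending on the gap \citep{HRC}. Gaps are known for algebraic generators \citep{BG,BdS}. For random generators the gap is a conjecture, for which zero--one laws are known \citep{GJS,Fisher,PS}.

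\paragraph{Covering exponents.}
\citet{Sarnak} introduced the covering exponent to measure the leading constant. The arithmetic generators of \citet{LPS} and the Clifford$+T$ gates cover almost all of the group optimally. Their covering exponent, however, lies between $4/3$ and $2$ \citep{Sarnak,ParzS}. The upper bound rests on the Ramanujan bound. The lower bound, which goes back to \citet{Harman}, comes from large holes.

\paragraph{Separation and restricted projections.}
\citet{KR} showed that distinct words of length $\ell$ in a generic pair of rotations are $e^{-O(\ell^2)}$-separated. We need a linear exponent, though only for most words of a chosen family. Our tool, Lemma~\ref{lem:eval}, is close to the restricted projection theorem of \citet{GGW}. Their theorem is sharp for each fixed degree and is proved by decoupling. We give up the sharp exponent and obtain, by a counting argument, an explicit dependence on the degree.

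Two other ideas are borrowed. Reading off the first factor of a product from a leading coefficient is the layer-stripping step of quantum signal processing \citep{Haah}. Squaring the measure of an uncovered set with one random translate goes back to \citet{ER}.

\section{Problem Statement}

\subsection{Pools, Words and Growth}

Throughout, $G$ is a compact connected Lie group with simple Lie algebra, and $D=\dim G$. Examples are $\mathrm{SU}(d)$ for $d\ge2$, and $\mathrm{SO}(d)$ for $d=3$ or $d\ge5$. We fix a bi-invariant Riemannian metric and write $\vol$ for the Haar probability measure. A ball of radius $\varepsilon$ has volume $\Theta(\varepsilon^D)$.

For a finite set $S\subset G$, let $B_\ell(S)$ be the set of products of at most $\ell$ elements of $S$. Inverses are not used unless they belong to $S$. The \emph{growth rate}
\[
\gamma=\gamma(S):=\lim_{\ell\to\infty}|B_\ell(S)|^{1/\ell}
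\]
exists by submultiplicativity. We assume $\gamma>1$. By the Tits alternative, this holds for every symmetric $S$ that generates a dense subgroup. Set
\[
\ell_\varepsilon:=\frac{D\log(1/\varepsilon)}{\log\gamma},
\qquad
\kappa(S):=\limsup_{\varepsilon\to0}\frac{\min\{\ell: B_\ell(S)\text{ is $\varepsilon$-dense}\}}{\ell_\varepsilon}.
\]
The number $\kappa(S)$ is the \emph{covering exponent}. Comparing volumes gives $\kappa(S)\ge1$.

Given a second finite set $H\subset G$, an \emph{$(\ell,m)$-word} is a product, in any order, of at most $\ell$ elements of $S$ and at most $m$ elements of $H$. Such a word consists of at most $m+1$ segments from $S$. So for each $\delta>0$ these words take at most
$\binom{\ell+m+1}{m+1}(|H|+1)^mC_\delta^{m+1}\gamma^{(1+\delta)\ell}$
values. In particular,
\begin{equation}\label{eq:count}
\#\{\text{values of }(\ell,o(\ell))\text{-words}\}\le\gamma^{(1+o(1))\ell}.
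\end{equation}
Rare use of $H$ therefore leaves the counting bound unchanged.

\subsection{Augmentation Rules}

Let $G$ act on a probability space $(\mathcal X,\mu)$, preserving $\mu$. Let $\F\subset L^2(\mu)$ be a finite-dimensional space on which $T_gf(x)=f(g^{-1}x)$ defines a continuous representation. Its \emph{bandwidth} is the largest operator norm of $\frac{d}{dt}T_{\exp tX}|_{t=0}$ over unit vectors $X$ in the Lie algebra.

An \emph{augmentation rule} is a finitely supported probability measure $\nu$ on $G$. Write
\[
\Pi_\nu=\int T_g\,d\nu(g),\qquad \Pi_G=\int T_g\,d\vol(g).
\]
Given labeled data and an orthonormal basis $(\phi_j)$ of $\F$, the projection estimator is $\widehat f=\frac1n\sum_{i,j}y_i\phi_j(x_i)\phi_j$. Augmenting with weights $\nu$ replaces it by $\Pi_\nu\widehat f$ \citep{TWJ}. The rule is \emph{exact} on $\F$ if $\Pi_\nu=\Pi_G$ there.

\section{Main Results}

In the following statements the random elements are drawn once. The $o(\cdot)$ terms may depend on $G$, on $S$ and on this draw.

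\begin{theorem}[Covering at the counting bound]\label{thm:main}
Let $S\subset G$ be any finite set with $\gamma(S)>1$, and let $s\ge0$ be an integer. Let $H$ consist of $800D^2+5+s$ independent Haar-distributed elements. Almost surely, as $\varepsilon\to0$:
\begin{enumerate}
\item[(a)] the $\varepsilon$-neighborhood of the $\big((1+o(1))\ell_\varepsilon,\ o(\ell_\varepsilon)\big)$-words has volume $1-o(1)$;
\item[(b)] the $\big((1+2^{-s}+o(1))\ell_\varepsilon,\ o(\ell_\varepsilon)\big)$-words are $\varepsilon$-dense in $G$.
\end{enumerate}
For every $\delta\in(0,1)$, the $\varepsilon$-neighborhood of the $\big((1-\delta)\ell_\varepsilon,\ o(\ell_\varepsilon)\big)$-words has volume $o(1)$.
\end{theorem}

The covered volume thus jumps from $0$ to $1$ at the counting bound. The pool may have transcendental entries, and its own words may come arbitrarily close to one another. It enters the leading term only through $\gamma$. Applying the theorem to part of a random pool gives the next result.

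\begin{theorem}[Covering exponent of random pools]\label{thm:generic}
Let $k\ge2000D^2$, and let $g_1,\dots,g_k$ be independent and Haar-distributed. Almost surely, both $S=\{g_1,\dots,g_k\}$ and $S=\{g_1^{\pm1},\dots,g_k^{\pm1}\}$ satisfy
\[
1\le\kappa(S)\le1+C\,\frac{D^2+\log k}{k\log k},
\]
where $C$ is an absolute constant.
\end{theorem}

Covering every point is what exact invariance needs.

\begin{theorem}[Depth of exact invariance]\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, the following holds almost surely as $\Lambda\to\infty$. There is a rule $\nu_\Lambda$ that is exact on every space $\F$ of bandwidth at most $\Lambda$, for every action of $G$. It is supported on $O(\Lambda^D)$ elements, each of which is a
\[
\big((1+2^{-s}+o(1))D\log_\gamma\Lambda,\ \ o(\log\Lambda)\big)\text{-word}.
\]
The factor $1+2^{-s}$ cannot be replaced by any constant less than $1$.
\end{theorem}

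\begin{remark}[Replacing the uniform sampler]
Let $S'$ be an independent sample from $\nu_\Lambda$, and let $\Pi_{S'}$ be the average of $T_g$ over it. The operators $T_g-\Pi_G$ have mean zero on $\F$, so
$\E\|(\Pi_{S'}-\Pi_G)f\|^2=\|f-\Pi_Gf\|^2/|S'|$.
Partial augmentation by $S'$ therefore has exactly the same expected risk as augmentation by $|S'|$ uniform elements.
\end{remark}

\paragraph{Proof sketch for Theorem~\ref{thm:main}.}
We cut a long $S$-word into short blocks and separate the blocks by five random elements in a nested pattern. With $L^5$ blocks, each level of nesting has only $L$ terms. As a result, two such words can be distinguished by moving the separators within a tiny box, on which the words are close to polynomials of degree $L^{1.2}$. A projection lemma shows that evaluating these polynomials at a random point keeps almost all of them apart. This gives $N$ words, carrying nearly all the growth of $S$, at mutual distance at least $N^{-100}$.

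Next we multiply $800D^2$ such words, with independent random elements between them. By Schur orthogonality their Fourier energies multiply, so the product fills the group without loss. Finally, each of the last $s$ random elements squares the volume of the holes.

\section{Interpreting the Depth Thresholds}

Theorem~\ref{thm:main} describes three regimes. Below depth $\ell_\varepsilon$, almost nothing is covered. Just above it, almost everything is covered, although holes may remain. By depth $(1+2^{-s})\ell_\varepsilon$ the holes have closed. The case $s=0$ gives the factor $2$ familiar from spectral arguments, and each further random element halves the excess.

As an example, take $G=\mathrm{PU}(2)$ and let $S$ consist of the products of a Clifford gate with the $T$ gate, so that $\gamma=2$. With Clifford$+T$ gates alone, the worst-case $T$-count lies asymptotically between $4\log_2(1/\varepsilon)$ and $6\log_2(1/\varepsilon)$ \citep{Sarnak}. With $o(\log(1/\varepsilon))$ uses of a fixed set of random gates, it is at most $3(1+2^{-s}+o(1))\log_2(1/\varepsilon)$ for every target. For an algebraic pool like this one, exponential separation of words is automatic. For general and for random pools, it is the main difficulty.

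\section{Statistical Optimality on the Sphere}

The minimax rate can be reached at a smaller depth than is needed to cover the group. Let $G=\mathrm{SO}(d)$, with $d=3$ or $d\ge5$. Let $\F_K$ be the polynomials of degree at most $K$ on $\mathbb S^{d-1}$, so that $r=\dim\F_K\asymp K^{d-1}$ and $r_{\rm inv}=1$. Consider regression with $n$ uniform inputs, an invariant target $f^\star$, and independent centered noise of variance $\sigma^2>0$.

\begin{theorem}[Depth of minimax-rate augmentation]\label{thm:sphere}
In the setting of Theorem~\ref{thm:main} with $s=0$, the following holds almost surely as $K\to\infty$. There is a rule $\nu$ supported on $\big((1+o(1))\log_\gamma r,\ o(\log r)\big)$-words such that, for all $n$ and $f^\star$,
\[
\E\|\Pi_\nu\widehat f-f^\star\|^2\le\frac{2(\|f^\star\|_\infty^2+\sigma^2)}{n}.
\]
Conversely, for $\delta\in(0,1)$, every rule supported on $\big((1-\delta)\log_\gamma r,\ o(\log r)\big)$-words has risk at least $r^{\delta-o(1)}\sigma^2/n$ at $f^\star=0$.
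\end{theorem}

\section{Conclusion}

A fixed number of random transformations lets any pool of exponential growth fill a compact simple group at the rate allowed by counting. This gives the depth of statistically optimal augmentation on the sphere, nearly gives the depth of exact invariance, and shows that large random pools have covering exponent close to $1$.

We do not prove that the exponent equals $1$ for a fixed number of generators, nor that random pools have a spectral gap. The number $800D^2+5$ is not optimized, and the results are asymptotic in the resolution. The words can be found by a search of size polynomial in $1/\varepsilon$; we do not give an algorithm polynomial in $\log(1/\varepsilon)$.

\appendix

\section{Preliminaries}

Constants $c,C>0$ may depend on $G$ and on the finite alphabet $\A$ fixed in Appendix~\ref{app:sep}. We use three standard facts. Almost every tuple in $G$ generates a free group \citep{Epstein}. Almost every pair generates a dense subgroup \citep{Auerbach}, and hence a dense semigroup, because $G$ is compact. A nonzero real-analytic function $F$ on $G$ satisfies
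\begin{equation}\label{eq:sublevel}
\vol\{|F|\le u\}\le Cu^c,
\end{equation}
with constants depending on $F$. The last fact follows from Weierstrass preparation and compactness.

\subsection{Fourier Energy}

Let $\pi_\lambda$ be the irreducible representation of highest weight $\lambda$, with dimension $d_\lambda$ and character $\chi_\lambda$. Its bandwidth is $|\lambda|$. Weyl's dimension formula gives
\begin{equation}\label{eq:weyl}
\sum_{|\lambda|\le R}d_\lambda^2\asymp R^D\qquad(R\ge1).
\end{equation}
For a probability measure $\nu$ on $G$, define
\[
\tau_\lambda(\nu):=\frac{\|\pi_\lambda(\nu)\|_\HS^2}{d_\lambda}
=\iint\frac{\chi_\lambda(g^{-1}g')}{d_\lambda}\,d\nu(g)\,d\nu(g').
\]
Each $\pi_\lambda(\nu)$ is a contraction. This and Schur orthogonality give, for Haar-distributed $h$,
\begin{equation}\label{eq:tau}
\tau_\lambda(\nu*\nu')\le\min\{\tau_\lambda(\nu),\tau_\lambda(\nu')\},
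\qquad
\E_h\,\tau_\lambda(\nu*\delta_h*\nu')=\tau_\lambda(\nu)\,\tau_\lambda(\nu').
\end{equation}

\subsection{A Character Bound}

\begin{lemma}\label{lem:char}
If $\lambda\ne0$ and $g$ is not central, then
$|\chi_\lambda(g)|\le C d_\lambda|\lambda|^{-1/D}/\|\Ad g-I\|$.
\end{lemma}

\begin{proof}
Conjugate $g$ into the maximal torus. Choose a root $\alpha$ whose root character takes a value $\zeta$ at $g$ with $|\zeta-1|=\|\Ad g-I\|$. Split the weights of $\pi_\lambda$, with multiplicity, into $\alpha$-strings. Each string contributes to $\chi_\lambda(g)$ a geometric sum of modulus at most $2/|\zeta-1|$. Each string also has exactly one weight that pairs with the coroot $\alpha^\vee$ to $0$ or $1$. The number of strings is therefore at most
\begin{equation}\label{eq:strings}
\frac1\pi\int_0^{2\pi}|\chi_\lambda(\exp\theta\alpha^\vee)|\,d\theta .
\end{equation}

Let $\Phi_0$ be the positive roots orthogonal to $\alpha$, let $\Phi_1$ be the other positive roots, and let $\rho$ be the half-sum of the positive roots. Multiply Weyl's character formula by its denominator and apply $\prod_{\beta\in\Phi_0}\partial_\beta$ at $\theta\alpha^\vee$. As in the proof of the dimension formula, this gives
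\[
|\chi_\lambda(\exp\theta\alpha^\vee)|\prod_{\beta\in\Phi_1}\Big|\sin\frac{\theta\langle\beta,\alpha^\vee\rangle}2\Big|
\le C\max_w\prod_{\beta\in\Phi_0}|\langle w(\lambda+\rho),\beta^\vee\rangle|,
\]
where $w$ ranges over the Weyl group.

The product on the right, if taken over all positive roots, is a constant multiple of $d_\lambda$. Each of its factors is at least $1$. Moreover $\Phi_1$ spans the dual of the Cartan subalgebra: a vector annihilated by $\Phi_1$ centralizes the subalgebra generated by the root spaces of $\pm\Phi_1$, which is a nonzero ideal. So some factor with $\beta\in\Phi_1$ is at least $c|\lambda|$, and the right side is at most $Cd_\lambda/|\lambda|$.

The sines have only simple zeros, all in $\frac\pi3\mathbb Z$, and $|\Phi_1|\le D-1$. Outside the $|\lambda|^{-1/D}$-neighborhood of $\frac\pi3\mathbb Z$, the integrand in \eqref{eq:strings} is thus at most $Cd_\lambda|\lambda|^{-1/D}$. Inside that neighborhood it is at most $d_\lambda$. Hence there are at most $Cd_\lambda|\lambda|^{-1/D}$ strings.
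\end{proof}

\section{Evaluating Polynomials at a Random Point}

Write $\|\cdot\|_I$ for the supremum norm on an interval $I$. In the following lemma, the exponent of $N$ does not depend on the degree $M$. A union bound over pairs would give only $N^{-O(M)}$.

\begin{lemma}[Projection lemma]\label{lem:eval}
Let $n$ be an integer larger than an absolute constant. Let $1\le M\le n$, $N\le e^{n^2}$ and $e^{-n^2}\le\sigma\le1$. Let $E$ be a set of at most $N$ real polynomials of degree at most $M$, with
\[
\sigma\le\|P-P'\|_{[0,1]}\le4\qquad\text{for distinct }P,P'\in E.
\]
For all $t\in[0,1]$ outside a set of measure $1/n$, one can delete at most $|E|/n$ elements of $E$ so that any two that remain satisfy
\[
|P(t)-P'(t)|>\delta:=\sigma N^{-14}n^{-600M^4}.
\]
\end{lemma}

\begin{proof}
Set $a=n^{-25M}$, $Q=a^{-4}$ and $m_*=n^6$. An interval of \emph{level} $m$ is a $Q$-adic subinterval of $[0,1)$ of length $Q^{-m}$. It has $Q$ \emph{children} of level $m+1$.

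\paragraph{Step 1: Profiles.}
Let $F$ be a difference of two elements of $E$, and expand $F(x)=\sum_ic_i(x-u)^i$ at a point $u\in[0,1)$. The \emph{profile} of $F$ at $u$ is $b=(b_0,\dots,b_M)$, where $b_i$ is the least number in $\{\delta,2\delta,4\delta,\dots\}$ that is at least $|c_i|$. Markov's inequality for polynomials gives $|c_i|\le4(2M^2)^M$, and we have $\delta\ge e^{-n^5}$. So $b_i\le2^{m_*}\delta$, and there are at most $n^{14M}$ profiles.

For a profile $b$, put $\delta_m=\max_ib_iQ^{-mi}$. If $F$ has profile $b$ at some point of a level-$m$ interval $I$, then
\begin{equation}\label{eq:size}
\|F\|_I\le(M+1)\delta_m.
\end{equation}
Call level $m$ \emph{clean of order $j$} if $b_iQ^{-mi}\le Q^{-M}b_jQ^{-mj}$ for all $i\ne j$. In that case $\delta_{m+1}=Q^{-j}\delta_m$. If also $j\ge1$, then $b_j>\delta$, so
\begin{equation}\label{eq:mono}
|c_j|Q^{-mj}>\delta_m/2,\qquad\|F-c_j(x-u)^j\|_I\le M\delta_{m+1}.
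\end{equation}

\paragraph{Step 2: Neighborhoods.}
Fix a profile $b$. Let $I$ have level $m\le m_*$ and ancestors $I_0\supset\dots\supset I_m=I$. With $A_m=2(M+1)(m_*-m)$, define
\[
\Nb(P,I)=\{P'\in E:\ \|P'-P\|_{I_l}\le A_m\delta_l\text{ for }0\le l\le m\}.
\]
This set contains $P$, and it can only shrink when $I$ is replaced by a child.

Suppose that $m<m_*$ is clean of order $j\ge4$. A child $J$ of $I$ is \emph{slow for $P$} if
\[
|\Nb(P,J)|>Q^{-j/8}|\Nb(P,I)|.
\]
We call $P$ \emph{crowded in $I$} if at least $5aQ$ children are slow for it. Let $U(P,I)$ be the set of $u\in I$ at which $P'-P$ has profile $b$ for some $P'$ that is crowded in $I$.

\paragraph{Step 3: The set $U(P,I)$ has measure at most $2a|I|$.}
Take a maximal subset $u_1,\dots,u_R$ of $U(P,I)$ with mutual distances at least $a^j|I|$. Let $P_1,\dots,P_R$ be corresponding crowded polynomials. Say that $u_i$ is \emph{far} from a child $J$ if its distance from $J$ is at least $a|I|$.

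We first compare two monomials, with $I$ rescaled to have length one. Suppose that $|c|,|c'|>1/2$, that $|u-u'|\ge a^j$, and that $u,u'\in I$ are far from $J$. We claim that
\begin{equation}\label{eq:two}
\Delta:=\|c(x-u)^j-c'(x-u')^j\|_J\ge\frac{a^{2j}}{8Q}\ge\frac{Q^{1-j}}8 .
\end{equation}
The second inequality holds because $j\ge4$. For the first, we may assume $\Delta\le a^j/4$. The ratio $q(x)=c'(x-u')^j/(c(x-u)^j)$ then satisfies $|q-1|\le2\Delta a^{-j}\le1/2$ on $J$. So $\log q$ varies by at most $8\Delta a^{-j}$ on $J$. Its derivative is $j(u'-u)/((x-u)(x-u'))$, which has constant sign on $J$ and modulus at least $a^j$. Since $|J|=1/Q$, the claim follows.

Now let $i\ne i'$, with $u_i$ and $u_{i'}$ both far from $J$. By \eqref{eq:mono} and \eqref{eq:two},
\[
\|P_i-P_{i'}\|_J\ge(Q/8-2M)\delta_{m+1}>2A_{m+1}\delta_{m+1}.
\]
Hence $\Nb(P_i,J)$ and $\Nb(P_{i'},J)$ are disjoint.

On the other hand, \eqref{eq:size} gives $\|P_i-P_{i'}\|_{I_l}\le2(M+1)\delta_l$ for all $i,i'$ and all $l\le m$. Since $A_m=A_{m+1}+2(M+1)$, it follows that
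\[
\Nb(P_i,J)\subset\Nb(P_{i'},I)\qquad\text{for all }i,i'.
\]
Choose $i'$ to minimize $|\Nb(P_{i'},I)|$. Disjointness then shows that, for each $J$, there are at most $Q^{j/8}$ indices $i$ such that $u_i$ is far from $J$ and $J$ is slow for $P_i$.

Each $u_i$ is far from all but at most $2aQ+2\le4aQ$ children. As $P_i$ is crowded, at least $aQ$ children are both far from $u_i$ and slow for $P_i$. Counting pairs $(i,J)$ gives $R\le Q^{j/8}/a$. By maximality,
\[
|U(P,I)|\le2a^jR\,|I|\le2Q^{-j/8}a^{-1}|I|\le2a|I|.
\]

\paragraph{Step 4: Deletion.}
Let $I_m(t)$ be the level-$m$ interval containing $t$. Call $P$ \emph{exceptional at $t$} if there are a profile and a level $m<m_*$, clean of order at least $4$, for which one of the following holds:
\begin{itemize}
\item $t\in U(P,I_m(t))$;
\item $P$ is not crowded in $I_m(t)$, but $I_{m+1}(t)$ is slow for $P$.
\end{itemize}
For fixed $P$ and uniform $t$, this has probability at most $7a\,n^{14M}m_*\le7n^{-5}$. So, with probability at least $1-7n^{-4}$, at most $|E|/n$ polynomials are exceptional. We delete them.

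We also exclude every $t$ within $\xi=1/(4nMN^2)$ of a complex root of a nonzero difference of two elements of $E$. These points have measure at most $1/(4n)$.

\paragraph{Step 5: The remaining values are separated.}
Suppose that $P\ne P'$ are not exceptional at $t$ and that $|P(t)-P'(t)|\le\delta$. Let $b$ be the profile of $P'-P$ at $t$. Then $b_0=\delta$, so $\delta_{m_*}=\delta$. By \eqref{eq:size}, $\delta_0\ge\sigma/(M+1)$. We bound the product of the ratios $\delta_m/\delta_{m+1}$ over $m<m_*$ by treating three types of level.

\emph{Clean levels of order $j\ge4$.} Since $t\notin U(P,I_m(t))$, the polynomial $P'$ is not crowded in $I_m(t)$. Since $P'$ is not exceptional, $I_{m+1}(t)$ is not slow for it. So the size of $\Nb(P',I_m(t))$ drops by a factor of at least $Q^{j/8}$ at this level. These sizes are nonincreasing and lie between $1$ and $N$. The ratios $Q^j$ at these levels therefore multiply to at most $N^8$.

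\emph{Clean levels of order $j\le3$.} For $j=0$ the ratio is $1$. For $j\ge1$, Rouch\'e's theorem gives a root of $P'-P$ within $Q^{-m}$ of $t$, so $Q^{-m}>\xi$. The ratios at these levels multiply to at most $(Q/\xi)^3$.

\emph{Other levels.} The function $m\mapsto\log_Q\delta_m$ is the maximum of $M+1$ affine functions with distinct integer slopes, so it has at most $M$ corners on $\mathbb R$. A level at distance at least $M$ from every corner is clean. Hence at most $2M^2$ levels are not clean. Each has ratio at most $Q^M$.

Altogether,
\[
\sigma/\delta\le(M+1)\,N^8\,(Q/\xi)^3\,Q^{2M^3}<N^{14}n^{600M^4}.
\]
This contradicts the definition of $\delta$.
\end{proof}

\section{Separated Words}\label{app:sep}

Fix a finite set $\A\subset G$ with $|\A|\ge2$ on which $\Ad$ is injective. Let $y_1,\dots,y_5$ be independent and Haar-distributed. For an integer $L\ge2$, define families of formal words by
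\[
\W_0=\A,\qquad
\W_j=\{w_1y_jw_2y_j\cdots w_Ly_j:\ w_1,\dots,w_L\in\W_{j-1}\}\quad(1\le j\le5).
\]
A word of $\W_5$ has $L^5$ letters from $\A$ and at most $2L^5$ other letters. For $i\le L$, let $\W^{(i)}$ be the family of prefixes $w_1y_5\cdots w_iy_5$ with $w_1,\dots,w_i\in\W_4$. It has $N_{L,i}:=|\A|^{iL^4}$ members.

\begin{proposition}\label{prop:sep}
Almost surely, the following holds for all large $L$ and all $L^{0.95}\le i\le L$. One can delete a fraction at most $6L^{-5}$ of $\W^{(i)}$ so that any two remaining words satisfy $\|\Ad w-\Ad w'\|\ge N_{L,i}^{-100}$.
\end{proposition}

\begin{proof}
Put $n=L^5$ and $N=N_{L,i}$, so that $cL^{4.95}\le\log N\le CL^5$. We show that the assertion fails with probability $O(1/n)$ for each pair $(L,i)$. A union bound over $i$ and the Borel--Cantelli lemma then finish the proof.

\paragraph{Step 1: Local parameters.}
We regard $\Ad$ as an irreducible unitary representation on the complexified Lie algebra. Choose a regular dominant element $X$ on which all roots take integer values. Then $e(\theta)=\Ad\exp(\theta X)$ is a matrix-valued trigonometric polynomial, of some degree $p$. Its top coefficient is $vv^*$, where $v$ is a unit highest root vector.

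Let $\varrho=\exp(-L^{3.9})$ and $\epsilon=e^{-L}$. We may generate $y_j=g_j\exp(\theta_jX)$, where $g_j$ is Haar-distributed, $\theta_j$ is uniform on $[0,\varrho]$, and all of these are independent. Set $g_6=1$. For $w\in\W_j$, let $u_w=\Ad(wg_{j+1})$, which is a function of $\theta_1,\dots,\theta_j$. We use the same notation for $w\in\W^{(i)}$, with $j=5$. If $w=w_1y_j\cdots w_hy_j$, then
\begin{equation}\label{eq:rec}
u_w=u_{w_1}e(\theta_j)\,u_{w_2}e(\theta_j)\cdots u_{w_h}e(\theta_j)\Ad g_{j+1}.
\end{equation}

A word of $\W^{(i)}$ is built from at most $2n$ constituent words in $\W_0,\dots,\W_4$. Call it \emph{good} if each constituent $w$ has $|\langle u_wv,v\rangle|\ge2\epsilon$ at $\theta=0$. For a constituent $w\in\W_j$, the element $wg_{j+1}$ is Haar-distributed. By \eqref{eq:sublevel} and Markov's inequality, with probability $1-O(1/n)$ all but a fraction $1/n$ of the words are good. For large $L$, their constituents satisfy $|\langle u_wv,v\rangle|\ge\epsilon$ on the whole box $[0,\varrho]^5$.

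With probability $1-O(1/n)$ we also have
\[
|\langle\Ad(g_j)v,v\rangle|\ge\epsilon\quad\text{for all }j,
\qquad
\|u_av\wedge u_{a'}v\|\ge\epsilon\quad\text{for distinct }a,a'\in\A.
\]
Both follow from \eqref{eq:sublevel}, once we check that the wedge does not vanish identically in $g_1$. If it did, every vector in the orbit of $v$ would be an eigenvector of $\Ad(a^{-1}a')$. This orbit is connected and spans the space, so $\Ad(a^{-1}a')$ would be scalar. A scalar automorphism of a simple Lie algebra is the identity, contrary to the choice of $\A$. We now fix $g_1,\dots,g_5$ with all of these properties.

\paragraph{Step 2: Good words differ somewhere on the box.}
Consider distinct words $w,w'$ of level $j\ge1$ that are good or are constituents of good words. Let $l$ be the first index with $w_l\ne w'_l$. The common prefix in \eqref{eq:rec} is unitary, so removing it does not change $\|u_wv\wedge u_{w'}v\|$.

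After this removal, the wedge is a trigonometric polynomial in $\theta_j$ of degree at most $q=2p(h-l+1)\le2pL$. Its coefficient at frequency $q$ is
\[
\alpha\alpha'\;u_{w_l}v\wedge u_{w'_l}v,
\qquad
\alpha=\langle\Ad(g_{j+1})v,v\rangle\prod_{m>l}\langle u_{w_m}v,v\rangle,
\]
with $\alpha'$ defined in the same way from $w'$. Here $|\alpha|,|\alpha'|\ge\epsilon^L$. By Lagrange interpolation at $2q+1$ equally spaced points of $[0,\varrho]$, this coefficient has norm at most $(8q/\varrho)^{2q}$ times the supremum of the polynomial on $[0,\varrho]$. Therefore
\[
\sup_\theta\|u_wv\wedge u_{w'}v\|\ge\epsilon^{2L}\Big(\frac{\varrho}{16pL}\Big)^{4pL}\sup_\theta\|u_{w_l}v\wedge u_{w'_l}v\|.
\]
Applying this five times shows that distinct good words of $\W^{(i)}$ satisfy
\[
\sup_{\theta\in[0,\varrho]^5}\|\Ad w-\Ad w'\|\ge\exp(-CL^{4.9})\ge1/N.
\]

\paragraph{Step 3: Fixing one parameter at a time.}
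Suppose that $\theta_{j+1},\dots,\theta_5$ have been fixed. Suppose also that any two retained words differ by at least $\sigma\in[N^{-100},1]$, in the supremum norm over $\theta_1,\dots,\theta_j$. We show that, with probability at least $1-1/n$ over $\theta_j$, we can delete a fraction at most $1/n$ of the words and keep separation $\sigma N^{-19}$ over $\theta_1,\dots,\theta_{j-1}$.

Consider real linear functionals on the continuous matrix-valued functions of $(\theta_1,\dots,\theta_{j-1})$. For each pair of retained words, choose a functional of norm at most one, and a value of $\theta_j$, that witness their separation. Let $\Psi$ be $N^{-2}$ times the sum of these functionals, weighted by independent uniform variables in $[-1,1]$. Then $\|\Psi\|\le1$. For a given pair, the value of $\Psi$ on its difference at the chosen $\theta_j$ has modulus below $\sigma N^{-4}$ with probability at most $N^{-2}$. There are fewer than $N^2$ pairs. So we can fix $\Psi$ such that the functions
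\[
f_w(t)=\Psi\big(\Ad w|_{\theta_j=\varrho t}\big)
\]
are $\sigma N^{-4}$-separated in $\|\cdot\|_{[0,1]}$.

A word contains $y_j$ at most $n$ times, so $|f_w^{(m)}|\le(np\varrho)^m$ for all $m\ge0$. Replace $f_w$ by its Taylor polynomial of degree $M=\lceil L^{1.2}\rceil$. For large $L$ the error is at most $\exp(-L^{5.1}/2)\le N^{-200}$. Apply Lemma~\ref{lem:eval} to these polynomials, with separation $\sigma N^{-4}/2$. Since
\[
M^4\log n=O(L^{4.8}\log L)=o(\log N),
\]
the retained values $f_w(t)$ are $\sigma N^{-19}$-separated. As $\|\Psi\|\le1$, this proves the claim.

Starting from $\sigma=1/N$, five applications give separation $N^{-96}$ at the random point $\theta$. Together with Step 1, we have deleted a fraction at most $6/n$ of the words.
\end{proof}

\section{From Separation to Flatness}

Let $T=800D^2$, and label the elements of $H$ as $y_1,\dots,y_5$, $h_1,\dots,h_T$ and $z_1,\dots,z_s$. Fix a large integer $\ell_0$, and let $\A\subset B_{\ell_0}(S)$ be a maximal subset on which $\Ad$ is injective. The center of $G$ is finite, so
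\begin{equation}\label{eq:rate}
\ell_0^{-1}\log|\A|\to\log\gamma\qquad\text{as }\ell_0\to\infty.
\end{equation}
Put $N_L=|\A|^{L^5}$ and $R_L=N_L^{102D}$.

\begin{proposition}\label{prop:flat}
Fix $\ell_0$ and deterministic weights $c_{L,\lambda}\ge0$ with $\sum_\lambda c_{L,\lambda}<\infty$. Almost surely, for all large $L$, there is a probability measure $\sigma_L$ on $\big((1+o(1))T\ell_0L^5,\ 3TL^5\big)$-words such that
\begin{align}
\sum_{0<|\lambda|<R_L}d_\lambda^2\sqrt{\tau_\lambda(\sigma_L)}&\le\frac12,\label{eq:low}\\
\sum_{|\lambda|\ge R_L}c_{L,\lambda}\,\tau_\lambda(\sigma_L)&\le L^2\Big(\frac3{N_L}\Big)^T\sum_\lambda c_{L,\lambda}.\label{eq:high}
\end{align}
These measures do not depend on $z_1,\dots,z_s$.
\end{proposition}

\begin{proof}
Fix $y_1,\dots,y_5$ that satisfy Proposition~\ref{prop:sep} and generate a dense semigroup.

\paragraph{Step 1: One block.}
Call a word of $\W_5$ \emph{regular} if none of its prefixes with $L^{0.95}\le i\le L$ was deleted in Proposition~\ref{prop:sep}. For large $L$, at least half of the words are regular. Let $\nu_L$ be the law of the value of a uniform regular word.

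Fix $i$ and $g\in G$. For each choice of the last $L-i$ blocks of $w$, at most one retained prefix gives $\|\Ad w-\Ad g\|<N_{L,i}^{-100}/2$. So this event has $\nu_L$-probability at most $2/N_{L,i}$. By Lemma~\ref{lem:char},
\[
\tau_\lambda(\nu_L)\le\frac2{N_{L,i}}+C|\lambda|^{-1/D}N_{L,i}^{100}\le\frac3{N_{L,i}}
\qquad\text{if }|\lambda|\ge N_{L,i}^{102D}.
\]
Let $r_L=N_{L,\lceil L^{0.95}\rceil}^{102D}$. For each $|\lambda|\ge r_L$, take the largest admissible $i$. Since $N_{L,i+1}^{102}\le N_{L,i}^{103}$ for large $L$, we obtain
\begin{equation}\label{eq:block}
\tau_\lambda(\nu_L)\le
\begin{cases}
|\lambda|^{-1/(200D)},&r_L\le|\lambda|<R_L,\\
3/N_L,&|\lambda|\ge R_L.
\end{cases}
\end{equation}

\paragraph{Step 2: A product of $T$ blocks.}
Let $\mu_L=\nu_L*\delta_{h_1}*\nu_L*\delta_{h_2}*\dots*\nu_L*\delta_{h_T}$. By \eqref{eq:tau}, we have $\E\,\tau_\lambda(\mu_L)=\tau_\lambda(\nu_L)^T$. Hence $\mu_L$ satisfies \eqref{eq:high} with probability at least $1-L^{-2}$. Jensen's inequality, \eqref{eq:block} and \eqref{eq:weyl} also give
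\[
\E\sum_{r_L\le|\lambda|<R_L}d_\lambda^2\sqrt{\tau_\lambda(\mu_L)}
\le\sum_{|\lambda|\ge r_L}d_\lambda^2|\lambda|^{-2D}\le Cr_L^{-D}.
\]
By Markov's inequality and the Borel--Cantelli lemma, there is almost surely an $L_*$ with the following property. For every $L\ge L_*$, the measure $\mu_L$ satisfies \eqref{eq:high} and
\begin{equation}\label{eq:mid}
\sum_{r_L\le|\lambda|<R_L}d_\lambda^2\sqrt{\tau_\lambda(\mu_L)}\le1/r_L.
\end{equation}
Enlarge $L_*$ so that $\sum_{L\ge L_*}1/r_L\le1/4$, and so that $\lceil2L^{0.99}\rceil\le L/2$ for $L\ge L_*$.

\paragraph{Step 3: Lower frequencies.}
Put $L_0=L$ and $L_{j+1}=\lceil2L_j^{0.99}\rceil$, and stop at the first $J$ with $L_{J+1}<L_*$. We have $R_{L_{j+1}}\ge r_{L_j}$. The intervals $[r_{L_j},R_{L_j})$ with $0\le j\le J$ therefore cover $[R_{L_*},R_L)$.

By density, finitely supported measures on words in $y_1,\dots,y_5$ approximate Haar measure weakly. Choose one such measure $\omega$, independently of $L$, with
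\[
\sum_{0<|\lambda|<R_{L_*}}d_\lambda^2\sqrt{\tau_\lambda(\omega)}\le1/4.
\]
Set $\sigma_L=\mu_{L_0}*\dots*\mu_{L_J}*\omega$. Then \eqref{eq:low} and \eqref{eq:high} follow from Step 2 and the inequality in \eqref{eq:tau}. The factor $\mu_{L_0}$ is supported on $(T\ell_0L^5,\,2TL^5+T)$-words. All the other factors together add $O(L^{4.95})$ letters.
\end{proof}

By \eqref{eq:rate}, for any $\beta>0$ we can choose $\ell_0$ so that, for large $L$, the measure $\sigma_L$ is supported on
\begin{equation}\label{eq:len}
\big((1+\beta)\log_\gamma N_L^T,\ \ \beta\log_\gamma N_L^T\big)\text{-words}.
\end{equation}
The number of random elements does not depend on $\ell_0$. Note also that $\log N_{L+1}/\log N_L\to1$.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:generic}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion follows from \eqref{eq:count} and the volume of a ball. For (a) and (b), fix rational $\beta,\eta>0$, choose $\ell_0$ as in \eqref{eq:len}, and define $\varepsilon_L$ by
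\[
\varepsilon_L^{-D(1+\eta)}=N_L^T.
\]

\paragraph{Step 1: Covering most of the group.}
Let $\psi$ be the density of the uniform measure on the ball of radius $\varepsilon_L$ about the identity. It is a class function, so $\pi_\lambda(\psi)=\psi_\lambda I$ for a scalar $\psi_\lambda$. We have $|\psi_\lambda|\le1$ and $\sum_\lambda d_\lambda^2|\psi_\lambda|^2=\|\psi\|_2^2\le C\varepsilon_L^{-D}$.

Apply Proposition~\ref{prop:flat} with $c_{L,\lambda}=d_\lambda^2|\psi_\lambda|^2$. Split the Fourier series of $\sigma_L*\psi$ at $|\lambda|=R_L$:
\[
\sigma_L*\psi=1+f_{\rm low}+f_{\rm high}.
\]
The term indexed by $\lambda$ has supremum norm at most $d_\lambda^2\sqrt{\tau_\lambda(\sigma_L)}$. Its squared $L^2$ norm is $c_{L,\lambda}\tau_\lambda(\sigma_L)$. Hence
\[
\|f_{\rm low}\|_\infty\le\frac12,\qquad\|f_{\rm high}\|_2^2\le CL^2\varepsilon_L^{D\eta}.
\]
Let $U_0$ be the set of points at distance more than $\varepsilon_L$ from the support of $\sigma_L$. There $\sigma_L*\psi$ vanishes, so $|f_{\rm high}|\ge1/2$ almost everywhere on $U_0$. Thus
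\begin{equation}\label{eq:holes}
\vol(U_0)\le CL^2\varepsilon_L^{D\eta}=o(1).
\end{equation}

\paragraph{Step 2: Closing the holes.}
Now assume $\eta>2^{-s}$, and put $U_j=U_{j-1}\cap z_jU_{j-1}$ for $1\le j\le s$. The element $z_j$ is independent of $U_{j-1}$, so the conditional expectation of $\vol(U_j)$ is $\vol(U_{j-1})^2$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\vol(U_j)\le L^2\vol(U_{j-1})^2$ for all $j\le s$ and all large $L$. With \eqref{eq:holes}, this gives
\[
\vol(U_s)\le\big(CL^4\varepsilon_L^{D\eta}\big)^{2^s}=o(\varepsilon_L^D).
\]
So $U_s$ contains no ball of radius $\varepsilon_L$. Every point outside $U_s$ is within $\varepsilon_L$ of a word $z_s^{e_s}\cdots z_1^{e_1}w$, with $e_j\in\{0,1\}$ and $w$ in the support of $\sigma_L$. These words are therefore $2\varepsilon_L$-dense.

\paragraph{Step 3: Depth.}
Given a small $\varepsilon$, take the least $L$ with $2\varepsilon_L\le\varepsilon$. Then $\log_\gamma N_L^T=(1+\eta+o(1))\ell_\varepsilon$. By \eqref{eq:len}, the words above have at most $(1+\beta)(1+\eta+o(1))\ell_\varepsilon$ letters from $S$ and at most $\beta(1+\eta+o(1))\ell_\varepsilon$ letters from $H$. Almost surely this holds for all admissible rational $\beta$ and $\eta$ at once. Letting $\beta\to0$ and $\eta\to0$ sufficiently slowly with $\varepsilon$ gives (a). Letting $\beta\to0$ and $\eta\downarrow2^{-s}$ gives (b).
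\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $s=\lceil2\log_2k\rceil$ and $q=k-800D^2-5-s$. Since $D\ge3$, the assumption on $k$ gives $q\ge k/2$. Almost surely $g_1,\dots,g_k$ generate a free group. The first $j$ of them then have growth rate $\gamma_j=j$ without inverses, and $\gamma_j=2j-1$ with inverses.

Condition on $g_1,\dots,g_q$, and apply Theorem~\ref{thm:main}(b) with the remaining elements as $H$. This gives
\[
\kappa(S)\le(1+2^{-s})\frac{\log\gamma_k}{\log\gamma_q}
\le(1+k^{-2})\Big(1+C\,\frac{k-q}{k\log k}\Big)
\]
with an absolute constant $C$. Since $k-q=O(D^2+\log k)$, the theorem follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:sphere}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\mathcal P_\Lambda$ be the real functions on $G$ in the span of the matrix coefficients of the $\pi_\lambda$ with $|\lambda|\le\Lambda$. By \eqref{eq:weyl}, $\dim\mathcal P_\Lambda\asymp\Lambda^D$. A rule is exact on every space of bandwidth at most $\Lambda$ if and only if it agrees with Haar measure on $\mathcal P_\Lambda$.

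Let $W$ be a finite $\varepsilon$-dense set, with $\varepsilon=1/(3D\Lambda)$. We show that $W$ supports such a rule. If it does not, convex separation gives an $f\in\mathcal P_\Lambda$ that has mean zero and is positive on $W$.

Let $\partial_1,\dots,\partial_D$ be the derivatives of left translation along an orthonormal basis of the Lie algebra. They preserve $\mathcal P_\Lambda$. The derivative of a bounded function of exponential type $\Lambda$ is a combination of its translates with coefficients of total mass $\Lambda$ \citep[Chapter~11]{Boas}. Hence each $\partial_a$ has norm at most $\Lambda$ on $(\mathcal P_\Lambda,\|\cdot\|_1)$.

For every $g$ there is an $X$ with $|X|\le\varepsilon$ and $f(\exp(X)g)>0$. By Taylor's formula, the negative part of $f$ satisfies
\[
f_-(g)\le\sum_{m\ge1}\frac{\varepsilon^m}{m!}\sum_{a_1,\dots,a_m}|\partial_{a_1}\cdots\partial_{a_m}f(g)|.
\]
Integrating gives $\|f\|_1=2\|f_-\|_1\le2(e^{1/3}-1)\|f\|_1<\|f\|_1$, a contradiction.

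We take $W$ from Theorem~\ref{thm:main}(b). Carath\'eodory's theorem reduces the support of the rule to $O(\Lambda^D)$ points.

For the lower bound, suppose that $f\in\mathcal P_{\Lambda/2}$ vanishes on the support of an exact rule. Since $f^2\in\mathcal P_\Lambda$, we get $\int f^2\,d\vol=0$. So the support has at least $\dim\mathcal P_{\Lambda/2}\ge c\Lambda^D$ points, and \eqref{eq:count} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $Z_K$ be the reproducing kernel of $\F_K$, and let $\|\Pi_\nu\|_\HS$ denote the Hilbert--Schmidt norm on $\F_K$. The estimator $\Pi_\nu\widehat f$ is an average of $n$ independent copies of $y\,\Pi_\nu Z_K(x,\cdot)$, which has mean $f^\star$. Therefore
\begin{equation}\label{eq:risk}
\E\|\Pi_\nu\widehat f-f^\star\|^2\le\frac{\|f^\star\|_\infty^2+\sigma^2}{n}\,\|\Pi_\nu\|_\HS^2,
\end{equation}
with equality when $f^\star=0$.

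\paragraph{Upper bound.}
Let $K_L$ be the largest $K$ with $\dim\F_K\le N_L^T/L^3$. Each irreducible representation occurs in $\F_{K_L}$ at most once. Put $c_{L,\lambda}=d_\lambda$ if $\pi_\lambda$ occurs, and $c_{L,\lambda}=0$ otherwise. For large $L$ and $K\le K_L$, Proposition~\ref{prop:flat} gives
\[
\|\Pi_{\sigma_L}\|_\HS^2\le\sum_\lambda c_{L,\lambda}\tau_\lambda(\sigma_L)\le1+\frac12+\frac{3^T}L\le2.
\]
Given $K$, take the least $L$ with $K_L\ge K$. Then $\log N_L^T=(1+o(1))\log r$. The upper bound follows from \eqref{eq:risk} and \eqref{eq:len}, on letting $\beta\to0$ slowly.

\paragraph{Lower bound.}
Let $\nu$ have $m$ atoms. Put $r'=\dim\F_{\lfloor K/2\rfloor}\ge cr$ and $\varphi_x=Z_{\lfloor K/2\rfloor}(x,\cdot)^2$. Then $\varphi_x$ is a nonnegative element of $\F_K$ with integral $r'$. Also $r'^2=\varphi_x(x)\le\sqrt r\,\|\varphi_x\|$.

By Schur's test, the integral operator with the symmetric kernel $\varphi_x(x')$ has norm at most $r'$. Its range lies in $\F_K$. Composing it with $\Pi_\nu$ and dropping nonnegative cross terms gives
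\[
r'^2\,\|\Pi_\nu\|_\HS^2\ge\int\|\Pi_\nu\varphi_x\|^2\,d\mu(x)
\ge\frac{r'^4}{r}\sum_g\nu(g)^2\ge\frac{r'^4}{rm}.
\]
Hence $\|\Pi_\nu\|_\HS^2\ge cr/m$. For the rules in question, \eqref{eq:count} gives $m\le r^{1-\delta+o(1)}$. The case of equality in \eqref{eq:risk} completes the proof.
\end{proof}

\end{document}
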